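# Optimal Topologies for Hierarchical Federated Learning with Local SGD and Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology selection in hierarchical federated learning (HFL) is usually studied by comparing upper bounds for a few star and ring arrangements. We optimize instead over all protocols built from convex model averaging and local training, where a client runs between 2 and $K$ SGD steps with a step size at most $1/L$. The setting has $G\ge2$ groups of $M\ge2$ clients, $L$-smooth non-convex objectives, bounded variance, inter-group heterogeneity $\delta>0$ and intra-group heterogeneity $\zeta$. For sufficiently small target gradient norm $\varepsilon$, we determine up to absolute constants which combinations of four costs suffice in the worst case: latency and traffic between groups, and latency and traffic at the clients. The lower bound holds on a single high-dimensional instance, even if the communication graph, step sizes and weights are chosen with full knowledge of the objective. One family of shuffled rings of stars attains it. Within this class: (1) no topology has latency below order $\varepsilon^{-3}$; (2) if $\zeta\le\sqrt M\delta$, one topology minimizes all four costs at once; and (3) if $\zeta>\sqrt M\delta$ and gradients are exact, top-tier latency trades one-for-one against client traffic over an explicit range. For $\delta=\zeta$, exact gradients and high accuracy, an optimal topology activates about $\sqrt G$ groups and $\sqrt M$ clients per group at a time. Each of the four full-participation star/ring topologies then loses a factor of order at least $\sqrt G$ at the top tier and $\sqrt M$ in client traffic.

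## 1 Introduction

Federated learning (FL) trains a shared model by alternating local SGD with model averaging (McMahan et al., 2017). HFL places group servers between the clients and the cloud (Liu et al., 2020). Each tier can run its members in parallel, as a star, or in sequence, as a ring.

Zhou, Li & Lyu (2026) analyze the four resulting topologies in one framework. From their upper bounds they recommend a ring at the top tier and identify inter-group heterogeneity as the main obstacle. Two issues remain. A ring performs more sequential work per round than a star, so round counts alone do not rank them. The designer is also free to use gossip, stale models, data-dependent selection, unequal weights or deeper hierarchies.

**Literature Review.** Upper bounds are known for parallel and gossip methods (Koloskova et al., 2020), sequential FL (Li & Lyu, 2023) and Star-Star HFL (Wang et al., 2022). Sampling without replacement speeds up SGD (Mishchenko et al., 2020) and single-tier FL (Wang & Ji, 2022; Malinovsky et al., 2023; Li et al., 2025). Our algorithm nests this idea across two tiers.

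Lower bounds for local training mostly fix the topology and a constant step size, and treat convex objectives (Woodworth et al., 2020; Glasgow et al., 2022; Li & Lyu, 2025; Patel et al., 2026). Cha et al. (2023) allow arbitrary permutations on a single ring. Oracle lower bounds cover general computation graphs (Woodworth et al., 2018; Tyurin & Richtárik, 2024). They also apply to methods without client drift, so they cannot measure its cost. We know of no earlier characterization over all averaging topologies.

**Research Question.** *Among all ways of arranging local SGD and model averaging, which is best, and what does it cost at each tier?*

**Analytical Challenges.**

- A general protocol has no rounds or common step size on which to base a recursion.
- Averaging with a suitable old model can cancel drift, so the lower bound must account for every model ever stored.
- The tiers interact. Contacting many groups spreads work over many clients, whose errors must then cancel across groups.

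**Contributions.** For the protocols of Section 2.1, under Assumptions 1–4 and the small-$\varepsilon$ condition (1), we prove the following.

*(1) The feasible cost region.* Theorems 1 and 2 match up to absolute constants in every parameter, for all four costs jointly.

*(2) An optimal family of topologies.* Algorithm 1 reaches every part of this region through one parameter. Table 1 compares it with the standard choices.

*(3) A threshold for serializing the top tier.* Top-tier latency beyond the minimum can save more than a constant factor in client traffic only if $\zeta>\sqrt M\delta$.

**Table 1:** Worst-case costs in units of $LA\delta/\varepsilon^3$, where $A$ bounds the initial gap. Here $\delta=\zeta$, $\sigma=0$, $\varepsilon\le\delta/\sqrt{GM}$, and (1) holds. The first four rows are lower bounds under full participation (Corollary 3). The last row is attained, and each entry is optimal.

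| Topology | Top-tier latency | Top-tier traffic | Client latency | Client traffic |
|---|---|---|---|---|
| Star-Star | $1$ | $G$ | $1$ | $GM$ |
| Star-Ring | $1$ | $G$ | $M$ | $GM$ |
| Ring-Star | $\sqrt G$ | $\sqrt G$ | $\sqrt G$ | $\sqrt G\,M$ |
| Ring-Ring | $\sqrt G$ | $\sqrt G$ | $\sqrt G\,M$ | $\sqrt G\,M$ |
| **Algorithm 1** | $1$ | $\sqrt G$ | $1$ | $\sqrt{GM}$ |

## 2 Convergence Theory

### 2.1 Setup

Let $G,M,K\ge2$ and $N=GM$. The objective is
$$F=\frac1G\sum_{g=1}^GF_g,\qquad F_g=\frac1M\sum_{m=1}^MF_{g,m}.$$

There are $G+1$ *sites*: the cloud and the groups. The cloud initially stores $x^0$, and stored models are never erased. A **protocol** is a finite sequence of three kinds of operations.

1. *Visit.* A group picks one of its stored models, one of its clients and a step size $\eta\in(0,1/L]$. The client runs between 2 and $K$ SGD steps with this step size, and the group stores the result.
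2. *Average.* A site stores a convex combination of its stored models.
3. *Message.* A site copies a stored model to another site.

All choices may be random and adaptive. The output is a stored model. The class contains the four star/ring topologies, with full or partial participation. It also contains deeper hierarchies, gossip with local steps, and asynchronous model mixing.

The operations of a run form a dependency graph. We measure four costs:

- **top-tier latency** $R$, the largest number of messages on a path;
- **top-tier traffic** $C$, the total number of messages;
- **client latency** $D$, the largest number of visits on a path;
- **client traffic** $W$, the total number of visits.

### 2.2 Assumptions

We use the assumptions of Zhou et al. (2026), and let $F(x^0)-\inf F\le A$.

**Assumption 1** (Smoothness). Every $\nabla F_{g,m}$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). Each step uses a fresh, unbiased stochastic gradient with variance at most $\sigma^2$.

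**Assumption 3** (Inter-group heterogeneity). $\frac1G\sum_g\|\nabla F_g(x)-\nabla F(x)\|^2\le\delta^2$ for all $x$.

**Assumption 4** (Intra-group heterogeneity). $\frac1M\sum_m\|\nabla F_{g,m}(x)-\nabla F_g(x)\|^2\le\zeta_g^2$ for all $x$ and $g$, and $\zeta^2=\frac1G\sum_g\zeta_g^2$.

Throughout, the target accuracy satisfies
$$0<\varepsilon\le\min\{\delta,\sqrt{LA}\}/\kappa,\tag{1}$$
where $\kappa$ is a sufficiently large absolute constant. There is no restriction on $\zeta,\sigma\ge0$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.3 Convergence Analysis

Define
$$Z=\frac{LA}{\varepsilon^2},\quad a=\frac\delta\varepsilon,\quad b=\frac\zeta\varepsilon,\quad c=\frac{\sigma}{\sqrt K\varepsilon},\quad Q_n(t)=\min\{t^2,\sqrt n\,t\},$$
and
$$C_*=Q_G(a),\qquad D_*=a+b+c,\qquad X=\min\{Q_N(b),MC_*\},$$
$$w(\rho)=C_*+Q_M(b)+X+c^2+C_*\,Q_M(b/\rho).\tag{2}$$
The term $X$ couples the two tiers. The last term is the price of a short top-tier schedule.

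**Theorem 1** (Upper bound). *Under Assumptions 1–4 and (1), for every $\rho\ge a$, Algorithm 1 outputs $\bar x$ with $\mathbb E\|\nabla F(\bar x)\|^2\lesssim\varepsilon^2$ at costs*
$$R\lesssim Z\rho,\qquad C\lesssim ZC_*,\qquad D\lesssim ZD_*,\qquad W\lesssim Zw(\rho).$$

**Theorem 2** (Lower bound for all protocols). *Assume (1), and fix any $\overline W<\infty$ and $p\in(0,1)$. There is a problem satisfying Assumptions 1–4, in which all clients have the same Hessian, with the following property. With probability at least $1-p$ over the sequence of samples, every run with at most $\overline W$ visits that stores a model with $\|\nabla F\|<\varepsilon$ has*
$$R\gtrsim Za,\qquad C\gtrsim ZC_*,\qquad D\gtrsim ZD_*,\qquad W\gtrsim Zw(R/Z).\tag{3}$$
*The numbers $\overline W$ and $p$ affect only the dimension. If $\sigma=0$, the conclusion holds for every run.*

Theorem 2 does not rely on hiding information. The protocol may know the objective and all future samples.

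Call a budget $(R,C,D,W)$ *feasible* if some protocol always stays within it and outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ on every problem, of any dimension, satisfying Assumptions 1–4.

**Corollary 1** (Cost region). *Under (1), every feasible budget satisfies (3) with a small absolute constant. Every budget satisfying (3) with a large absolute constant is feasible.*

**Corollary 2** (Threshold). *Assume (1).*

*(i) If $\zeta\le\sqrt M\delta$, then $w(a)\le2w(\infty)$. Hence Algorithm 1 with $\rho=a$ minimizes all four costs up to constants.*

*(ii) If $\zeta>\sqrt M\delta$ and $\sigma=0$, let $t_*=\min\{\delta/\varepsilon,\ \sqrt G,\ \zeta/(\sqrt M\delta)\}$. Then $w(ta)\asymp w(a)/\min\{t,t_*\}$ for all $t\ge1$.*

**Corollary 3** (The four standard topologies). *In the regime of Table 1, its first four rows hold for any number of group rounds, any execution order and any step sizes at most $1/L$. Algorithm 1 with $\rho=a$ attains the last row.*

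### 2.4 Key Implications

**Topology cannot remove the inter-group bottleneck.** The bound $R\gtrsim LA\delta/\varepsilon^3$ is the $R^{-2/3}$ rate for the squared gradient norm. It survives every choice of graph, weights, participation and admissible step sizes.

**A square-root rule.** In the regime of Table 1, Algorithm 1 cycles through stars of about $\sqrt G$ groups, and each group cycles through stars of about $\sqrt M$ clients. This has the latency of Star-Star, the top-tier traffic of a shuffled ring, and less client traffic than all four standard topologies.

**A top-tier ring pays when groups are well balanced.** At a fixed model, uniformly random groups have $\delta^2$ of order $\zeta^2/M$. By Corollary 2, serializing the top tier beyond the minimum helps only when groups are better balanced than this. Large inter-group heterogeneity is therefore not a worst-case reason to prefer a pure top-tier ring.

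**Each heterogeneity controls different costs.** The minimal top-tier costs depend on $\delta$ and not on $\zeta$ or $\sigma$. Client latency depends on $\delta+\zeta$. For $\zeta/\sqrt M\le\delta\le\zeta$, the minimal client traffic is of order $Z(Q_N(b)+c^2)$, which does not involve $\delta$.

**Wall-clock time.** Suppose that time or energy is a nonnegative linear combination of $R,C,D,W$. Corollary 1 reduces its worst-case minimization, up to constants, to the choice of $\rho$.

**Scope.** Server extrapolation, momentum, control variates and single-step visits lie outside the class. Some restriction of this kind is necessary, since gradient descent has $R\lesssim Z$ when $\sigma=0$. The hard instance has dimension larger than $N$, so low-dimensional problems may be easier. Client latency counts dependent visits only, so a client listed several times in one parallel step runs independent copies.

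## 3 Conclusion

For smooth non-convex HFL based on local SGD and convex averaging, we have determined the worst-case latency and traffic region at both tiers, up to constants and for small $\varepsilon$. Shuffled rings of stars attain the whole region. Its only trade-off is between top-tier latency and client traffic, and it appears only when $\zeta>\sqrt M\delta$. The corresponding region for methods that extrapolate or keep control variates is not addressed here.

# Appendix

## A Algorithm Details

Given $\rho\ge a$, set $\tau=1/(4L)$ and
$$B=\lceil\min\{\rho,C_*,D_*\}\rceil,\qquad S=\lceil C_*/B\rceil,\qquad P=\lceil D_*/B\rceil,$$
$$\ell_0=P+Q_M(b/B)+(c^2+X)/C_*.$$
If $Q_N(b)\le MC_*$, let $\ell=\lceil\ell_0\rceil$. Otherwise let $\ell$ be the smallest multiple of $M$ that is at least $\ell_0$.

**Algorithm 1** (Shuffled ring of stars). Repeat the following round $\lceil Z\rceil$ times.

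1. Draw independent uniform permutations of the groups and of the clients in each group. Read each permutation cyclically, continuing from the last position used in this round.
2. For $B$ stages **in sequence**:
   - The cloud sends its model to the next $S$ groups.
   - These groups work **in parallel**. Each takes its next $\ell$ clients and cuts them into $P$ consecutive cohorts of size $\lfloor\ell/P\rfloor$ or $\lceil\ell/P\rceil$.
   - Each group processes its cohorts **in sequence**. The $s$ clients of a cohort start from the group model and run $K$ steps **in parallel** with $\eta=\tau s/(B\ell K)$. Their average becomes the group model.
   - The $S$ groups return their models, and the cloud averages them.

Output the cloud model at the start of a uniformly random round.

Since $1\le a\le C_*\le a^2$, the parameters satisfy
$$a\le B\le2\rho,\qquad C_*\le BS\le3C_*,\qquad D_*\le BP\le3D_*,\qquad S\le\min\{B,G\}.\tag{4}$$
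The last inequality follows from $S\le\lceil\min\{a,\sqrt G\}\rceil$. Also $\ell_0\le\ell\le2\ell_0$, because $\ell_0\ge M$ whenever we round to a multiple of $M$. Every step size is at most $2\tau/(BPK)\le1/L$.

## B Proof of Theorem 1

### B.1 Bounding the Sampling Error

Condition on the model $x$ at the start of a round, and write $|||Y|||=(\mathbb E\|Y\|^2)^{1/2}$. Every point $z$ of the round, including local iterates, has the form $z=x-\sum_e\omega_e\mathbf g_e$. Here $e$ ranges over the step positions of the round, and $\mathbf g_e$ is the stochastic gradient of client $i(e)$ at the point $z_e$.

The weights $\omega_e\ge0$ depend only on the position of $z$. They sum to at most $\tau$, with equality for the final model. With $n=BS\ell$, the nonzero weights are:

- $\tau/(nK)$ for steps in completed stages;
- $\tau/(B\ell K)$ for steps in the completed cohorts of the current group in the current stage;
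- at most $2\tau/(BPK)$ for earlier steps of the current visit.

**Lemma 1.** *For every such point, $|||\sum_e\omega_e(\mathbf g_e-\nabla F_{i(e)}(z_e)+\nabla F_{i(e)}(x)-\nabla F(x))|||\le9\tau\varepsilon$.*

*Proof.* We use two facts.

First, take $k$ vectors with sum zero and mean squared norm at most $v^2$, arranged in uniformly random cyclic order. A sum of $j$ consecutive entries has mean zero and second moment at most $\min\{j,k\}v^2$. It vanishes if $k$ divides $j$. Indeed, full turns cancel, and distinct entries have nonpositive expected inner product.

Second, $j\ge Q_k(t)$ with $j>0$ implies $t\sqrt{\min\{j,k\}}/j\le1$.

Write $\nabla F_{g,m}(x)-\nabla F(x)=d_g+d_{g,m}$, where $d_g=\nabla F_g(x)-\nabla F(x)$.

*Group terms $d_g$.* Completed stages contribute at most $\tau\delta\sqrt{\min\{BS,G\}}/(BS)\le\tau\varepsilon$, since $BS\ge Q_G(a)$. The current stage contributes at most $\tau\delta/B\le\tau\varepsilon$.

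*Client terms $d_{g,m}$ in completed stages.* If $M$ divides $\ell$, these vanish. Otherwise $n\ge C_*\ell\ge X=Q_N(b)$. Let $j_g$ be the number of visits to group $g$ in completed stages. Given the group permutation, the contributions of different groups are independent and centered. The second moment is therefore at most
$$(\tau/n)^2\sum_g\mathbb E[\min\{j_g,M\}]\,\zeta_g^2.$$
By symmetry, the expectation does not depend on $g$, and so is at most $\min\{n,N\}/G$. The contribution is at most $\tau\zeta\sqrt{\min\{n,N\}}/n\le\tau\varepsilon$.

*Client terms in the current stage.* The current group is uniformly distributed. Its completed cohorts contribute at most $\tau\zeta\sqrt{\min\{\ell,M\}}/(B\ell)\le\tau\varepsilon$, since $\ell\ge Q_M(b/B)$. The current visit contributes at most $2\tau\zeta/(BP)\le2\tau\varepsilon$.

*Noise.* The terms $\mathbf g_e-\nabla F_{i(e)}(z_e)$ are martingale differences. Their weighted sum has second moment at most
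$$\sigma^2\sum_e\omega_e^2\le\tau^2\varepsilon^2\Big(\frac{c^2}{n}+\frac{c^2}{B^2\ell}+\frac{4c^2}{(BP)^2}\Big)\le6\tau^2\varepsilon^2,$$
because $B^2\ell\ge n\ge c^2$ and $BP\ge c$.

The triangle inequality gives the total $(6+\sqrt6)\tau\varepsilon\le9\tau\varepsilon$. ∎

### B.2 The Per-Round Recursion

Let $\Delta$ be the maximum of $|||z-x|||$ over the positions of the round. Smoothness and Lemma 1 give
$$\Delta\le\tau\|\nabla F(x)\|+9\tau\varepsilon+\tau L\Delta,$$
so $L\Delta\le(\|\nabla F(x)\|+9\varepsilon)/3$. The final model is thus $x^+=x-\tau(\nabla F(x)+r)$, where
$$|||r|||\le9\varepsilon+L\Delta\le\tfrac13\|\nabla F(x)\|+12\varepsilon.$$
Since $\tau\le1/L$, smoothness yields
$$\mathbb EF(x^+)\le F(x)-\tfrac\tau2\|\nabla F(x)\|^2+\tfrac\tau2|||r|||^2\le F(x)-\tfrac{7\tau}{18}\|\nabla F(x)\|^2+144\tau\varepsilon^2.$$
Summing over $\lceil Z\rceil$ rounds gives $\mathbb E\|\nabla F(\bar x)\|^2\le400\varepsilon^2$.

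### B.3 Counting the Costs

One round adds $2B$, $2BS$, $BP$ and $BS\ell$ to $R$, $C$, $D$ and $W$, respectively. The first three bounds follow from (4). For the fourth,
$$BS\ell\le6C_*\ell_0=6\big(C_*P+C_*Q_M(b/B)+c^2+X\big).$$
Use $P\le1+(a+b+c)/B$ together with $a\le B$, $t\le1+Q_M(t)$, $t\le1+t^2$ and $C_*\le B^2$. This gives $C_*P\le4C_*+C_*Q_M(b/B)+c^2$.

It remains to bound $C_*Q_M(b/B)$. At least one of three cases holds.

- If $B\ge\rho$, it is at most $C_*Q_M(b/\rho)$.
- If $B\ge D_*$, it is at most $C_*$.
- If $B\ge C_*$, it is at most $C_*Q_M(b/C_*)\le Q_M(b)$.

Hence $BS\ell\lesssim w(\rho)$. ∎

## C Proof of Theorem 2

The instance has a progress coordinate $u$ and drift coordinates $y$. To reach a small gradient, $u$ must cross about $Z$ barriers. A barrier lets the model advance while $y$ is small and pushes it back otherwise.

Two ingredients are borrowed. Simplex vectors are the classical hard example for Euclidean vector balancing (see Bárány, 2008). Mutually orthogonal noise directions appear in Drori & Shamir (2020). The resulting $c^2$ term is the familiar stochastic term of Arjevani et al. (2023).

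### C.1 The Hard Instance

Fix two $C^2$ functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\varphi$ is nonnegative, has period $200$, and has $\varphi'=200$ on $[0,100]$.

The intervals $[200j,200j+100]$ are the *barriers*. For an integer $J$, let $\theta$ be $C^2$ with $\theta(u)=-u$ for $u\le200J$ and $\theta$ constant for $u\ge200J+1$. Require also $-1\le\theta'\le0$ and $|\theta''|\le2$. Define
$$f(u,y)=\theta(u)+\tfrac12\|y\|^2+\varphi(u)\psi(\|y\|).$$
Then
$$\partial_uf=\theta'(u)+\varphi'(u)\psi(\|y\|),\qquad\nabla_yf=\gamma y,\qquad\gamma=1+\varphi(u)\frac{\psi'(\|y\|)}{\|y\|}\ge1,$$
with $\gamma=1$ when $\|y\|\le1$ or $\|y\|\ge2$.

Choose an absolute constant $L_0\ge81+\max|\varphi'|$ that bounds both $\gamma$ and $\|\nabla^2f\|$. It does not depend on $J$ or on the dimension. We have $f(0)-\inf f\le200J+1$, and
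$$u\le200J\ \Longrightarrow\ \|\nabla f(u,y)\|\ge1.\tag{5}$$
Indeed, $\partial_uf=-1$ if $\|y\|\le1$, and $\|\nabla_yf\|>1$ otherwise.

Set $J=\lfloor(Z/L_0-1)/200\rfloor$. For large $\kappa$, condition (1) gives $J\ge4$, $J\asymp Z$ and $a\ge16L_0$.

Split $y=(y^1,y^2,y^3,y^4)\in\mathbb R^G\times\mathbb R^M\times\mathbb R^N\times\mathbb R^d$, and let
$$\alpha_1=a/2,\qquad\alpha_2=b/2,\qquad\alpha_3=\min\{b,\sqrt Ma\}/2,\qquad\alpha_4=\sigma/\varepsilon.$$
A sample of client $(g,m)$ is the vector
$$\beta=\Big(\alpha_1\big(e_g-\tfrac1G\mathbf 1\big),\ \alpha_2\big(e_m-\tfrac1M\mathbf 1\big),\ \alpha_3\big(e_{g,m}-\tfrac1N\mathbf 1\big),\ \pm\alpha_4e_I\Big),$$
with a uniform sign and a uniform index $I\in[d]$. Its loss is
$$\frac{L_0\varepsilon^2}{L}\big(f(u,y)-\langle\beta,y\rangle\big),\qquad(u,y)=\frac{Lx}{L_0\varepsilon},$$
and $x^0=0$.

The overall mean of $\beta$ is zero, so $\nabla F=\varepsilon\nabla f$. Smoothness, the gap $A$ and the variance $\sigma^2$ follow from the scaling. A group's mean of $\beta$ has squared norm at most $\alpha_1^2+\alpha_3^2/M\le a^2$. A client's mean differs from its group's mean by squared norm at most $\alpha_2^2+\alpha_3^2\le b^2$. Thus Assumptions 1–4 hold, and all client Hessians coincide.

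Take $d\ge(K\overline W)^2/p$. With probability at least $1-p$, the first $K\overline W$ indices $I$ are distinct. Fix any run on this event that stores a model with $\|\nabla F\|<\varepsilon$. The rest of the proof is deterministic. If $\sigma=0$, the fourth block and this event are not needed.

With $h=\eta L/L_0\le1/L_0$, an SGD step becomes
$$u^+=u-h\,\partial_uf,\qquad y^+=(1-h\gamma)y+h\beta.\tag{6}$$
We have $\|\beta^j\|_1\le2\alpha_j$ and $0\le1-h\gamma\le1-h$. By induction, every point of the run satisfies
$$\|y^j\|_1\le2\alpha_j\qquad(j=1,\dots,4).\tag{7}$$

### C.2 A Record That Averaging Cannot Raise

Call a step *inner* if it starts at $\|y\|<2$, and *outer* otherwise. The norm $\|\beta\|$ is the same for all samples. Call a visit *short* if $h\|\beta\|\le4$, and *long* otherwise.

A *probe* is a vector $q=(q^1,\dots,q^4)$ with
$$\sum_j\alpha_j\|q^j\|_\infty\le20,\qquad2L_0\|q\|\le5.$$
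By (7), $|\langle q,y\rangle|\le40$ throughout the run, and likewise $|\langle q,\beta\rangle|\le40$.

Let $\chi(t)$ be the length of the part of $\bigcup_{j=0}^{J-1}[200j+50,200j+51]$ that lies below $t$. It is nondecreasing and 1-Lipschitz. Define
$$\Phi_q=u+\langle q,y\rangle,\qquad U_q=\chi(\Phi_q).$$

**Lemma 2.** *For every probe $q$:*

*(a) $U_q$ at a convex combination is at most its maximum over the combined models.*

*(b) An outer step does not increase $U_q$.*

*(c) An inner step increases $U_q$ by at most $h\,[1+\langle q,\beta\rangle+2L_0\|q\|]_+$.*

*(d) A long visit, taken as a whole, does not increase $U_q$.*

*Proof.* Part (a) holds because $\Phi_q$ is linear and $\chi$ is monotone. By (6),
$$\Phi_q^+-\Phi_q=h\big(-\theta'-\varphi'\psi+\langle q,\beta\rangle-\gamma\langle q,y\rangle\big).$$
The term $\gamma|\langle q,y\rangle|$ is at most $2L_0\|q\|\le5$ for an inner step, and at most $40$ for an outer step. Each step therefore changes $\Phi_q$ by at most $1$ in absolute value.

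Consider at most three consecutive steps over which $U_q$ changes. The range of $\Phi_q$ then meets some interval $[200j+50,200j+51]$. Since $|u-\Phi_q|\le40$, all these steps start inside a barrier. There, an outer step changes $\Phi_q$ by at most $h(1-200+80)=-119h$. An inner step changes it by at most $h(1+\langle q,\beta\rangle+2L_0\|q\|)\le46h$. This proves (b) and (c).

In a long visit, an inner step ends at $\|y^+\|\ge h\|\beta\|-\|y\|>2$. So no two consecutive steps are inner. The visit has at least two steps, and hence splits into blocks of two or three steps. Each block has at least one outer step and at most two inner steps. If $U_q$ changes over a block, then $\Phi_q$ changes by at most $(92-119)h<0$. This proves (d). ∎

An *anchor* is the initial point or the endpoint of an inner step of a short visit. Every anchor has $\|y\|\le6$.

A set $\mathcal V$ of visits is *closed* if it contains every visit on which its members depend. Define the *record* $\Psi_q(\mathcal V)$ as the maximum of $U_q$ over the initial point and the anchors in $\mathcal V$. The record of a union is the maximum of the records.

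**Lemma 3.** *Let $\mathcal V$ be closed, and let $q,q'$ be probes.*

*(a) Every stored model that depends only on visits in $\mathcal V$ has $U_q\le\Psi_q(\mathcal V)$.*

*(b) Add one visit whose input depends only on $\mathcal V$. If it is long, $\Psi_q$ is unchanged. If it is short, $\Psi_q$ increases by at most the sum of $h[1+\langle q,\beta\rangle+2L_0\|q\|]_+$ over its inner steps.*

*(c) $|\Psi_q(\mathcal V)-\Psi_{q'}(\mathcal V)|\le6\|q-q'\|$.*

*Proof.* For (a), use induction over the operations. Messages, averages and long visits preserve the bound by Lemma 2. In a short visit, each new iterate is an anchor or the end of an outer step.

For (b), a long visit has no anchors. For a short visit, apply (a) to the input and then Lemma 2(b,c).

Part (c) holds because $\chi$ is 1-Lipschitz and anchors have $\|y\|\le6$. ∎

The empty set has $\Psi_0=0$. By (5) and Lemma 3(a), the set of all visits has $\Psi_0=J$. We now bound how quickly $\Psi_0$ can grow.

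A step by client $(g,m)$ with noise index $I$ has *type* $g$, $m$, $(g,m)$ and $I$ in blocks 1, 2, 3 and 4, respectively. Put $(n_1,n_2,n_3,n_4)=(G,M,N,\infty)$ and
$$s_j=\big\lfloor\min\{n_j/2,\ (\alpha_j/(8L_0))^2\}\big\rfloor.$$
If $\alpha_j\ge8L_0$, then $s_j\ge1$ and $\alpha_j\sqrt{s_j}\asymp Q_{n_j}(\alpha_j)$. This always applies to $j=1$.

**Lemma 4.** *Let $\mathcal V\subseteq\mathcal V'$ be closed. Suppose that the steps of $\mathcal V'\setminus\mathcal V$ have at most $s$ types in block $j$, where $1\le s\le s_j$. Then*
$$\Psi_0(\mathcal V')-\Psi_0(\mathcal V)\le48\sqrt s/\alpha_j\le1.$$

*Proof.* Let $\mathcal T$ be the set of these types. For $j\le3$, take $q^j=-4\mathbf 1_{\mathcal T}/\alpha_j$ and set the other blocks to zero. For $j=4$, attach to each index the sign with which it was drawn. This sign is well defined because the indices are distinct.

Then $\|q\|\le4\sqrt s/\alpha_j$, so $2L_0\|q\|\le1$ and $q$ is a probe. Every new step has
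$$\langle q,\beta\rangle=-4(1-|\mathcal T|/n_j)\le-2.$$
Add the new visits in execution order. By Lemma 3(b), $\Psi_q$ does not change. Applying Lemma 3(c) at both ends bounds the increase of $\Psi_0$ by $12\|q\|\le48\sqrt s/\alpha_j\le6/L_0$. ∎

### C.3 Lower Bounds on Traffic

The *level* of a stored model is the largest number of messages on a path ending at it. A *session* is the nonempty set of all visits at one group whose inputs have one given level. Levels of sessions lie in $\{1,\dots,R\}$.

A session at group $g$ and level $t$ requires a message that creates a level-$t$ model at $g$. So the number of sessions is at most $C$, and it is clearly at most $W$.

A visit depends only on lower levels and on earlier visits of its own session. We may therefore list the sessions by level, in any order within a level, and every prefix is closed.

Consider a list of $k$ units with closed prefixes that covers all visits. Suppose that each unit has a single type in block $j\le3$, and that $\alpha_j\ge8L_0$. Cut the list into segments of at most $s_j$ units. Lemma 4 gives
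$$J\le\Big(\frac k{s_j}+1\Big)\frac{48\sqrt{s_j}}{\alpha_j}\le\frac{48k}{\alpha_j\sqrt{s_j}}+1,\qquad\text{so}\qquad k\gtrsim ZQ_{n_j}(\alpha_j).$$

Taking sessions as units and $j=1$ proves $C\gtrsim ZC_*$ and $W\gtrsim ZC_*$.

Taking visits in execution order and $j=2,3$ proves $W\gtrsim ZQ_M(b)$ and $W\gtrsim ZX$. Here we use $Q_N(\min\{b,\sqrt Ma\})=X$. If $\alpha_j<8L_0$, the corresponding term is $O(1)$ and is already covered by $W\gtrsim ZC_*$.

For the noise term, if $s_4<K$ then $c^2\lesssim1$. Otherwise, each segment of $\lfloor s_4/K\rfloor$ visits raises $\Psi_0$ by at most $1$, by Lemma 4. Hence $W\ge(J-1)\lfloor s_4/K\rfloor\gtrsim Zc^2$.

### C.4 Lower Bounds on Latency

Each session can be added directly to the union of the lower levels. By Lemma 4 with $s=1$, it raises $\Psi_0$ by at most $48/\alpha_1$. The record is a maximum, so the whole level obeys the same bound. Thus
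$$R\ge J\alpha_1/48\gtrsim Za.\tag{8}$$

Next, arrange the visits in $D$ layers by the largest number of visits on a path ending at them. The same argument, applied to single visits, gives $D\gtrsim Za$. With block 2 it gives $D\gtrsim Zb$ when $\alpha_2\ge8L_0$, and otherwise $b\lesssim a$.

It remains to prove $D\gtrsim Zc$, and we may assume $c\ge1$. By Lemma 3(b) with $q=0$, it suffices to show that a short visit with $k$ inner steps has $hk\lesssim1/c$. Write $\nu=\alpha_4=\sqrt Kc$.

If $h\nu^2<16L_0$, then $hk\le hK\le16L_0/c^2\le16L_0/c$.

Otherwise, let $v=\|y^4\|^2$. Each noise direction is new, so
$$v^+=(1-h\gamma)^2v+h^2\nu^2\ge\min\{v,4\}-8hL_0+h^2\nu^2\ge\min\{v,4\}+h^2\nu^2/2.$$
An inner step requires $v<4$. Since $h\nu\le4$ in a short visit,
$$k\le1+\frac8{h^2\nu^2}\le\frac{24}{h^2\nu^2}.$$
Therefore $hk\le\min\{hK,\,24/(h\nu^2)\}\le\sqrt{24K}/\nu\le5/c$. This completes the proof of $D\gtrsim ZD_*$.

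### C.5 The Trade-off Between the Tiers

We finally prove $W\gtrsim ZC_*Q_M(bZ/R)$. The idea is that sessions with few visits make little progress, so many sessions must have many visits.

Let $\mu=J\alpha_2/(768R)\asymp bZ/R$. If $\mu<1$, the claim follows from $W\gtrsim ZC_*$. Assume $\mu\ge1$. By (8), $\mu\le\alpha_2/(16\alpha_1)\le\alpha_2/(8L_0)$. Hence
$$s'=\lfloor\min\{M/2,\mu^2\}\rfloor\in[1,s_2],\qquad k=\lfloor\mu/\sqrt{s'}\rfloor\ge1,\qquad ks'\asymp Q_M(\mu).$$
Call a session *light* if it has at most $ks'$ visits, and *heavy* otherwise. Let $H$ be the number of heavy sessions.

List the sessions by level, putting the light sessions first within each level. Cut the list immediately after every $s_1$-th heavy session. This creates at most $H/s_1+1$ segments. The light sessions of any one level lie in a single segment.

Fix a segment, and let $\mathcal T$ be the set of groups of its heavy sessions. Let $q$ equal $-4\mathbf 1_{\mathcal T}/\alpha_1$ in block 1 and zero elsewhere. As in Lemma 4, the heavy sessions of the segment do not raise $\Psi_q$. Every sample satisfies $\langle q,\beta\rangle\le4|\mathcal T|/G\le2$.

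Now take a light session of the segment and add it to the union of the lower levels. Split it into at most $k$ consecutive pieces of at most $s'$ visits. For one piece, let $\mathcal T'$ be its set of block-2 types. Let $q'$ equal $-16\mathbf 1_{\mathcal T'}/\alpha_2$ in block 2 and zero elsewhere. Then $2L_0\|q'\|\le4$, so $q+q'$ is a probe. Every step of the piece satisfies
$$1+\langle q+q',\beta\rangle+2L_0\|q+q'\|\le1+2-8+5=0.$$
By Lemma 3(b), the piece does not raise $\Psi_{q+q'}$. By Lemma 3(c), it raises $\Psi_q$ by at most $12\|q'\|\le192\sqrt{s'}/\alpha_2$.

The whole light session thus raises $\Psi_q$ by at most
$$192k\sqrt{s'}/\alpha_2\le192\mu/\alpha_2=J/(4R).$$
The light sessions of one level do not depend on each other. Together they therefore raise $\Psi_q$ by at most $J/(4R)$ as well.

Convert between $\Psi_q$ and $\Psi_0$ at the two ends of each segment, using Lemma 3(c). Summing over the segments and the at most $R$ levels gives
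$$J\le\Big(\frac H{s_1}+1\Big)\frac{48\sqrt{s_1}}{\alpha_1}+\frac J4\le\frac{48H}{\alpha_1\sqrt{s_1}}+1+\frac J4.$$
Since $J\ge4$, we obtain $H\ge J\alpha_1\sqrt{s_1}/96\gtrsim ZC_*$. Consequently
$$W\ge ks'H\gtrsim ZC_*Q_M(bZ/R).$$
With Section C.3, this bounds $W$ below by every term of $Zw(R/Z)$. ∎

## D Proofs of the Corollaries

**Corollary 1.** Multiplying $\varepsilon$ or $\rho$ by an absolute constant changes all expressions in (2) and (3) by absolute factors.

For necessity, Markov's inequality shows that a feasible protocol stores a model with $\|\nabla F\|<2\varepsilon$ with probability at least $3/4$. Apply Theorem 2 at accuracy $2\varepsilon$, with $p=1/2$ and $\overline W$ equal to the budget. Then use that $w$ is nonincreasing.

For sufficiency, apply Theorem 1 at accuracy $\varepsilon/20$, with $\rho$ a small absolute multiple of $R/Z$. ∎

**Corollary 2.** If $b\le\sqrt Ma$, then $X=Q_N(b)$ and
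$$C_*Q_M(b/a)\le\min\{b^2,\sqrt G\,b^2/a\}\le Q_N(b).$$
This proves (i).

For (ii), put $\lambda=\min\{a,\sqrt G\}$, so that $C_*=\lambda a$. Since $b>\sqrt Ma$, we have $X=M\lambda a$ and $Q_M(b)=\sqrt Mb$. Also $t_*=\min\{\lambda,\,b/(\sqrt Ma)\}$. Thus
$$w(\infty)\asymp\sqrt Mb+M\lambda a\asymp\lambda\sqrt Mb/t_*.$$
The last term of $w(ta)$ equals $\lambda\sqrt Mb/t$ for $1\le t\le t_*$, and it is nonincreasing in $t$. The claim follows. ∎

**Corollary 3.** Here $a=b\ge\sqrt N$ and $c=0$. Hence $C_*=\sqrt Ga$, $D_*=2a$ and $w(a)\asymp w(\infty)\asymp\sqrt Na$, which gives the last row.

Now let a standard topology run $T$ global rounds, each with $P\ge1$ group rounds. It has $C\asymp GT$ and $W=NPT$. The client latency is $PT$ for Star-Star, $MPT$ for Star-Ring, $GPT$ for Ring-Star and $NPT$ for Ring-Ring.

A top-tier star has $R\asymp T$, so Theorem 2 forces $T\gtrsim Za$. A top-tier ring has $R\asymp GT$, and the bound on $C$ forces $T\gtrsim Za/\sqrt G$. Substituting these values gives the first four rows. ∎
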